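# Simultaneous spectral testing over all contrasts in a population of networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The third-order trace of a standardized difference of adjacency matrices tests one comparison between groups of networks, chosen in advance. We ask how large this statistic can become in a homogeneous population when the comparison is chosen after seeing the data. For networks on $n$ nodes and a $d$-dimensional space of contrasts, we find the maximum to first order, with its exact constant, for every relative growth of $d$ and $n$. The answer has a phase transition at $d\approx1.045\,n^{3/2}$. Below it, the maximum is given by the ground state energy of the spherical 3-spin glass. Above it, the maximum is that of a spiked tensor model, although the data contain no signal, and the selected matrix has one spurious dominant eigenvalue. These results cover binary and weighted networks with no structure on the means, and they allow estimated variances. We also find the signal strength at which a search over contrasts detects a true difference, and the largest statistic obtainable by splitting one class into two halves.

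## 1. Introduction

In many studies each observation is a network on a common set of nodes, and the aim is to decide whether groups of networks differ. Ginestet et al. (2017) treat this problem for a fixed number of nodes, and Ghoshdastidar et al. (2020) derive minimax rates for large graphs. Chen, Josephs, Lin, Zhou and Kolaczyk (2020) standardize the difference of two mean adjacency matrices entry by entry and use the trace of its cube, which is asymptotically normal under the null hypothesis. Related signed cycle statistics are studied by Banerjee and Ma (2017) and Jin, Ke and Luo (2021) for one network, and by Jin et al. (2024) for a pair.

In the two-sample tests above, the comparison is fixed in advance. Two parts of Chen et al. (2020) invite more. They extend their test to an analysis of variance, which compares each group with the overall mean. They also find high rejection rates between subsamples of a single class, and suggest that factors such as age and sex divide the class. An analyst who follows either lead will try many comparisons and report the strongest. For a linear statistic, Scheffé (1953) determined the cost of such a search: the maximum over a $d$-dimensional space of contrasts is about $\sqrt d$. We ask for the corresponding quantity for the third-order trace. To our knowledge this question has not been considered.

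With the normalization of Chen et al. (2020), we show that the maximum is
$$
(1+o_p(1))\,\sqrt{\frac{2d}{5}}\;\mathcal E\Big(\frac{2d}{\sqrt3\,n^{3/2}}\Big),
$$
where $\mathcal E$ is an explicit function. It is the limiting maximum of the likelihood objective in the spiked tensor model of Richard and Montanari (2014), computed by Jagannath, Lopatto and Miolane (2020). In that model the argument of $\mathcal E$ is the strength of a planted signal. Here nothing is planted, and the search itself produces the spike.

The closest mathematical work concerns maxima of random cubic forms. Kuriki and Takemura (2001) treat Gaussian forms in fixed dimension. In high dimension, the Gaussian maximum is the spin glass ground state of Crisanti and Sommers (1992) and Auffinger, Ben Arous and Černý (2013). For independent non-Gaussian coefficients, see the universality theorems of Carmona and Hu (2006) and Sawhney and Sellke (2024), and the bounds of Dartois and McKenna (2026). Nourdin, Peccati and Viens (2014) give comparison inequalities for dependent coefficients that are smooth functionals of a Gaussian field.

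Our form has about $d^3/6$ coefficients, built from only about $dn^2/2$ non-Gaussian variables. We show that its maximum agrees with that of a Gaussian form up to a critical multiple of $n^{3/2}$, and we determine the maximum beyond that point as well. The idea that one large eigenvalue can dominate a trace appears in work on Schatten norms of random subspaces (Aubrun, Szarek and Werner, 2010) and on deviations of cycle counts (Neeman, Radin and Sadun, 2023). What we add is the exact trade-off between that eigenvalue and the rest of the spectrum.

Section 2 defines the statistic and states the main results. Section 3 treats restricted families of contrasts, including splits into two halves, and Section 4 discusses limitations. Background is collected in Appendix A and the proofs are in Appendix B.

## 2. A spectral test over all contrasts

We observe symmetric adjacency matrices $A^{(1)},\dots,A^{(m)}$ on $n$ nodes, without self-loops. The null model is as follows.

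**$H_0$.** The variables $A^{(k)}_{ij}$, for $i<j$ and $1\le k\le m$, are independent. The law of $A^{(k)}_{ij}$ does not depend on $k$, and has mean $P_{ij}$ and variance $\Sigma_{ij}>0$. For a fixed constant $K$,
$$
|A^{(k)}_{ij}-P_{ij}|\le K\sqrt{\Sigma_{ij}} .
$$

The laws may otherwise vary arbitrarily from edge to edge. For binary networks, the last condition holds when the link probabilities are bounded away from 0 and 1.

### 2.1. The maximal statistic and its null limit

Fix a $d$-dimensional subspace $\mathcal V$ of $\{c\in\mathbb R^m:\sum_kc_k=0\}$, and let $\mathbb S$ be its unit sphere. With $S$ groups, the contrasts that are constant on each group give $d=S-1$. Allowing all contrasts between individual networks gives $d=m-1$.

For $c\in\mathbb S$, define
$$
Z_{ij}(c)=\begin{cases}\dfrac{\sum_kc_kA^{(k)}_{ij}}{\sqrt{n\Sigma_{ij}}}&\text{if } i\ne j,\\[2mm] B_{ii}&\text{if } i=j,\end{cases}
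\qquad\theta(c)=\frac{\operatorname{Tr}Z(c)^3}{\sqrt{15}},\qquad\Theta=\max_{c\in\mathbb S}|\theta(c)|. \tag{2.1}
$$
Here $B$ is a diagonal matrix, independent of the data, whose diagonal entries are independent and uniform on $\{\pm n^{-1/2}\}$. Under $H_0$, the two-sample statistic of Chen et al. (2020) and each of their group-versus-mean statistics equal $\theta(c)$ for a particular $c$.

To state the limit, put
$$
\lambda_c^2=\inf_{0<t<1}\frac{-\log(1-t)-t}{t^3},\qquad\lambda_c\approx1.2066 .
$$
For $\lambda\ge\lambda_c$, let
$$
q(\lambda)=\frac12\Big(1+\sqrt{1-\frac4{3\lambda^2}}\Big),\qquad
\mathcal E(\lambda)=\lambda\,q(\lambda)^{3/2}+\sqrt{3(1-q(\lambda))}. \tag{2.2}
$$
For $0\le\lambda<\lambda_c$, let $q(\lambda)=0$ and $\mathcal E(\lambda)=\mathcal E(\lambda_c)\approx1.657$. The function $\mathcal E$ is continuous, whereas $q$ jumps from $0$ to about $0.645$ at $\lambda_c$. Finally, set
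$$
\lambda_n=\frac{2d}{\sqrt3\,n^{3/2}},\qquad t_{n,d}=\sqrt{2d/5}\;\mathcal E(\lambda_n).
$$
All limits are taken along sequences with $n\to\infty$ and $d\to\infty$.

**Theorem 1.** *Under $H_0$, with no condition on the relative size of $n$ and $d$,*
$$
\Theta/t_{n,d}\overset{p}{\to}1 .
$$

The proof is in Appendix B.5 and has three steps. First, we separate from the trace the contribution of the eigenvalues outside a fixed interval. Next, we replace the remainder, one block of edges at a time, by a Gaussian cubic form in $c$. Finally, we express the large eigenvalues through linear functions of $c$. Only $e^{O(n)}$ such functions are needed, while the replacement fails with probability exponentially small in $d$, so near the transition it holds for all of them at once.

**Remark 1.** The transition occurs at $d/n^{3/2}=\sqrt3\lambda_c/2\approx1.045$. Below it, $t_{n,d}\approx1.048\sqrt d$. For $d\gg n^{3/2}$, we have $t_{n,d}\sim(2d/n)^{3/2}/\sqrt{15}$. In every regime, Scheffé's classical cutoff is exceeded with probability tending to one.

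**Remark 2.** Fix $\varepsilon>0$. Rejecting $H_0$ when $|\theta(\hat c)|>(1+\varepsilon)t_{n,d}$ has vanishing type I error, however $\hat c\in\mathbb S$ was selected. The cutoff $(1-\varepsilon)t_{n,d}$ gives no such protection. Using the cutoff does not require computing $\Theta$.

### 2.2. Estimated variances

Let $\hat\Sigma_{ij}$ be the sample variance of $A^{(1)}_{ij},\dots,A^{(m)}_{ij}$, with divisor $m-1$. Define $\hat Z$, $\hat\theta$ and $\hat\Theta$ by using $\hat\Sigma_{ij}$ in (2.1), with the convention $0/0=0$.

**Theorem 2.** *Under $H_0$, if $m/\log n\to\infty$, then $\hat\Theta/t_{n,d}\overset{p}{\to}1$.*

We do not prove this by bounding $\hat\theta-\theta$. Conditionally on the unordered values at each edge, the standardized data are independent random permutations of fixed vectors. The proof of Theorem 1 is written to cover that case directly.

### 2.3. The selected contrast

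Let $\hat c$ maximize $\theta$ over $\mathbb S$, and let $\ell_1\ge\dots\ge\ell_n$ be the eigenvalues of $Z(\hat c)$.

**Theorem 3.** *Under $H_0$, suppose that $\lambda_n\to\lambda\in(0,\infty)$ with $\lambda\ne\lambda_c$. Then*
$$
\sqrt{\frac n{2d}}\;\ell_1\overset{p}{\to}\sqrt{q(\lambda)},\qquad\sqrt{\frac n{2d}}\;\max_{i\ge2}|\ell_i|\overset{p}{\to}0 .
$$
*The same holds for $\hat Z$ at a maximizer of $\hat\theta$.*

The proof is in Appendix B.6. The transition is thus discontinuous. Just below it, every eigenvalue is $o_p(n^{1/4})$. Just above it, exactly one has order $n^{1/4}$, with size about $1.16\,n^{1/4}$. An analyst who examines the spectrum of the selected matrix will see what looks like a rank-one difference.

### 2.4. Asymptotic power

Let $v\in\mathbb S$, and let $\Delta$ be a deterministic symmetric matrix with zero diagonal. Suppose that we observe the weighted networks
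$$
A^{(k)}_{ij}+v_k\sqrt{n\Sigma_{ij}}\,\Delta_{ij}, \tag{2.3}
$$
where the $A^{(k)}$ satisfy $H_0$. When $v$ is a two-sample contrast, $\Delta$ is the matrix called $Z''$ by Chen et al. (2020). Here $v$ is unknown.

**Theorem 4.** *In model (2.3), assume that $d=o(n^{3/2})$, that $\Delta$ has nuclear norm $O(d^{1/6})$, and that $\operatorname{Tr}\Delta^3/\sqrt{6d}\to\mu$. Then*
$$
\Theta/t_{n,d}\overset{p}{\to}\mathcal E(|\mu|)/\mathcal E(0).
$$
*This limit exceeds one if and only if $|\mu|>\lambda_c$. In that case a maximizer $\hat c$ of $\theta$ satisfies $\langle\hat c,v\rangle^2\overset{p}{\to}q(|\mu|)$.*

The proof is in Appendix B.7. The condition on $\Delta$ holds, for example, for a matrix of bounded rank and norm $O(d^{1/6})$ with its diagonal removed.

**Remark 3.** When $\lambda_c<|\mu|<\mathcal E(0)$, the statistic at the true contrast stays below the cutoff. Nevertheless, for small $\varepsilon$, the test based on $\Theta$ has power tending to one, and the selected contrast has absolute correlation above $0.8$ with the true one.

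## 3. Extension to restricted families of contrasts

Identify $\mathcal V$ with $\mathbb R^d$ and let
$$
G(c)=\sum_{i,j,k=1}^dg_{ijk}c_ic_jc_k ,
$$
where the $g_{ijk}$ are independent standard normal variables. Then $\mathrm E\,G(c)G(c')=\langle c,c'\rangle^3$. Well below the transition, $G$ determines the cost of every restricted or penalized search.

**Theorem 5.** *Under $H_0$, let $d=o(n^{3/2})$. For any deterministic nonempty sets $T_n\subset\mathbb S$ and bounded functions $\psi_n:T_n\to\mathbb R$,*
$$
\sup_{T_n}\{\theta+\psi_n\}=\mathrm E\sup_{T_n}\{\sqrt{2/5}\,G+\psi_n\}+o_p(\sqrt d).
$$
*The same holds for $\hat\theta$ if $m/\log n\to\infty$.*

The proof is in Appendix B.4. As an application, let $m$ be even, and split the networks into two groups of size $m/2$ in all possible ways. Let $\mathcal E_{\rm Is}$ be the limit of $m^{-1/2}\mathrm E\max G$, where $G$ is the form on $\mathbb R^m$ and the maximum is over $\{\pm m^{-1/2}\}^m$. This is the ground state energy of the Ising 3-spin glass. The limit exists and is given by the Parisi formula (Panchenko, 2014; Auffinger and Chen, 2017). Its numerical value is about $1.15$.

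**Corollary 1.** *Under $H_0$, if $m\to\infty$ and $m=o(n^{3/2})$, the largest two-sample statistic over all equal splits is*
$$
(\mathcal E_{\rm Is}+o_p(1))\sqrt{2m/5}.
$$
*This remains true with estimated variances if $m/\log n\to\infty$.*

## 4. Discussion

We have determined the simultaneous critical value of the third-order trace for all relative sizes of the contrast space and the node set. The transition need not involve very large samples: the StarPlus data of Chen et al. (2020) comprise 108 networks on 24 nodes, and $24^{3/2}\approx118$. We have not studied the accuracy of the limits at such sizes.

The results are of first order, and the fluctuations of $\Theta$ remain open. Theorem 4 assumes known variances, and Corollary 1 does not reach $m\asymp n^{3/2}$. Sparse networks and dependent edges are outside our model.

## Appendix A. Background

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Vectors carry the Euclidean norm.

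**Lemma 1** (Jagannath, Lopatto and Miolane, 2020, for order three). *For a unit vector $v$ and $\lambda\ge0$,*
$$
d^{-1/2}\max_{c\in\mathbb S}\{G(c)+\lambda\sqrt d\,\langle c,v\rangle^3\}\overset{p}{\to}\mathcal E(\lambda).
$$

Above the threshold, their limit is expressed through the maximizer $q$ of $\lambda^2t^3+\log(1-t)+t$. The stationarity equation $3\lambda^2q(1-q)=1$ gives the form (2.2).

By Gaussian concentration, the expectations converge too. They are 1-Lipschitz in $\lambda$, so the convergence is locally uniform. The lemma also holds with $\langle c,v\rangle_+^3$ in place of $\langle c,v\rangle^3$, since $h_+^3=\max(h^3,0)$ and $\mathcal E(\lambda)\ge\mathcal E(0)$. Differentiating (2.2) gives
$$
\mathcal E'(\lambda)=q(\lambda)^{3/2}\qquad(\lambda\ne\lambda_c). \tag{A.1}
$$

**Lemma 2** (Talagrand, 1995; McDiarmid, 2002; see also Samson, 2017, Corollary 1.2). *Let $y$ be a random vector with coordinates in $[-K,K]$. Suppose that the coordinates are independent, or that $y$ is obtained from a fixed vector by independent uniform permutations of disjoint blocks. There is $K_0$, depending only on $K$, such that for every convex 1-Lipschitz function $f$,*
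$$
P(|f(y)-\mathrm Ef(y)|>t)\le2e^{-t^2/K_0^2}. \tag{A.2}
$$

We also use the following standard facts. See Vershynin (2018) for the first two, and Candès and Plan (2011) for the third.

- The sphere $\mathbb S$ has an $\varepsilon$-net with at most $(3/\varepsilon)^d$ points. All nets of $\mathbb S$ below obey this bound.
- A symmetric $n\times n$ matrix with independent, centered, uniformly sub-Gaussian entries has norm $O(\sqrt n)$ with probability at least $1/2$.
- The set $\mathcal Q_r$ of symmetric matrices with rank at most $r$ and Frobenius norm at most one contains an $\varepsilon$-net of size $(C/\varepsilon)^{Crn}$.
- By polarization, every cubic form $f$ satisfies
$$
|f(c)-f(c')|\le14\,\|c-c'\|\max_{\mathbb S}|f|\qquad(c,c'\in\mathbb S). \tag{A.3}
$$

## Appendix B. Proofs

### B.1. Reduction to a common model

We work with a family $x=(x_e)$ of random vectors in $\mathbb R^d$, indexed by the edges $e=\{i,j\}$, that satisfies the following condition.

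**(C)** The $x_e$ are independent and centered, each has identity covariance, and the whole family $x$ satisfies (A.2).

Under (C), linear functions of $x$ are sub-Gaussian. By independence, (A.2) remains valid after conditioning on any set of edges. Define
$$
W_{ij}(c)=\frac{\langle x_{ij},c\rangle}{\sqrt n}\quad(i\neq j),\qquad W_{ii}(c)=0,\qquad H(c)=\operatorname{Tr}W(c)^3 .
$$
Since $H$ is odd, $H^*:=\max_{\mathbb S}H$ equals $\max_{\mathbb S}|H|$. For $c\in\mathbb S$, the linear map $x\mapsto W(c)$ is $\sqrt{2/n}$-Lipschitz into the Frobenius norm.

*Known variances.* Let $x_e$ be the projection onto $\mathcal V$ of $((A^{(k)}_e-P_e)/\sqrt{\Sigma_e})_{k\le m}$. Then (C) holds by Lemma 2, and $Z(c)=W(c)+B$.

*Estimated variances.* If $m/\log n\to\infty$, Hoeffding's inequality shows that $\hat\Sigma_e\ge\Sigma_e/4$ for all $e$, with probability tending to one. Condition on the unordered values at each edge, and assume that this event holds. With $\bar A_e$ the sample mean, the vectors
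$$
y_e=\big((A_e^{(k)}-\bar A_e)/\hat\Sigma_e^{1/2}\big)_{k\le m}
$$
are independent uniform permutations of fixed vectors with entries bounded by $4K$. Each has coordinate sum zero and squared norm $m-1$, so it is centered with covariance $I-\mathbf 1\mathbf 1^\top/m$. The projections $x_e$ onto $\mathcal V$ therefore satisfy (C), and $\hat Z(c)=W(c)+B$.

The limits below hold for every sequence of families satisfying (C) with a given $K_0$. Hence they hold uniformly over such families, and the conditioning can be removed.

*The diagonal.* Since $W$ has zero diagonal,
$$
\operatorname{Tr}(W+B)^3=H+3\operatorname{Tr}(BW^2)+\operatorname{Tr}B^3,\qquad
\operatorname{Tr}(BW^2)=\frac{\|W_+\|_F^2-\|W_-\|_F^2}{\sqrt n},
$$
where $W_\pm$ consists of the rows with $B_{ii}=\pm n^{-1/2}$. Given $B$, the mean of $\operatorname{Tr}(BW^2)$ is $(1-1/n)\operatorname{Tr}B=O_p(1)$. By (A.2), uniformly on a $1/4$-net, $\|W_\pm\|_F$ is within $O_p(\sqrt{d/n})$ of its conditional root mean square, which is at most $\sqrt n$. The maximum modulus of a quadratic form on $\mathbb S$ is at most twice that on such a net. Thus
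$$
\max_{\mathbb S}|\operatorname{Tr}(W+B)^3-H|=O_p\big(1+\sqrt{d/n}+d/n^{3/2}\big)=o_p\big(\sqrt d+(d/n)^{3/2}\big). \tag{B.1}
$$

Theorems 1 and 2 therefore reduce to showing that, under (C),
$$
H^*/\big(\sqrt{6d}\,\mathcal E(\lambda_n)\big)\overset{p}{\to}1. \tag{B.2}
$$

Below, $C$ and $\eta$ are positive constants that depend only on $K_0$ and on parameters declared fixed. An event is *very likely* if its probability is at least $1-e^{-\eta d}$ for all large $n$.

### B.2. Separating the large eigenvalues

To *clip* a matrix at $K_1$ is to replace each singular value $s$ by $\min(s,K_1)$. We write $\tilde U$ for the clipped version of $U$.

**Lemma 3.** *There are a constant $K_1$ and a random variable $D$ such that*
$$
P(D>t)\le C5^de^{-\eta nt},\qquad\|D\|_{L^j}\le C_j\,d/n\quad(j\ge1),
$$
*and every submatrix $U$ of every $W(c)$, $c\in\mathbb S$, satisfies $\|U-\tilde U\|_F^2+\|U-\tilde U\|_*\le D$.*

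*Proof.* Choose $K'$ with $P(\|W(c)\|\le K')\ge1/2$ for each $c\in\mathbb S$. Let $\phi(c)$ be the Frobenius distance from $W(c)$ to the operator norm ball of radius $K'$. This is a convex $\sqrt{2/n}$-Lipschitz function of $x$ with median zero, so $P(\phi(c)^2>t)\le Ce^{-\eta nt}$.

Let $\phi^*$ be the maximum of $\phi$ over a $1/2$-net $T$. Since $\mathbb S\subset2\operatorname{conv}(T)$, every $W(c)$ is within $2\phi^*$ of the ball of radius $2K'$. So is each of its submatrices $U$, which means that the singular values of $U$ satisfy
$$
\sum_i(s_i-2K')_+^2\le4(\phi^*)^2 .
$$
Take $K_1=2K'+1$. Both $(s-K_1)_+$ and its square are at most $(s-2K')_+^2$. Hence $D=8(\phi^*)^2$ has the required properties. ∎

Write $W=M+L$, where $M=\tilde W$, and define
$$
H_0(c)=H(c)-\operatorname{Tr}L(c)^3 .
$$
Thus $\|M\|\le K_1$ and $\|L\|_F^2\le D$.

Fix $R\ge3$ and class sizes equal to $\lfloor n/R\rfloor$ or $\lceil n/R\rceil$. Let $\chi=(I_1,\dots,I_R)$ range over the partitions of the nodes with these sizes, and write $\mathrm{Av}_\chi$ for the average over $\chi$. For a symmetric matrix $N$, let $N^\chi$ be $N$ with the blocks $I_b\times I_b$ set to zero.

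Put $H^\chi=\operatorname{Tr}(W^\chi)^3$. This retains the triangles whose nodes lie in three different classes. Their proportion among all triangles is
$$
p_n\to p:=(1-1/R)(1-2/R).
$$
Every other triangle contains an edge inside a class. Therefore
$$
\mathrm{Av}_\chi H^\chi=p_nH,\qquad H^\chi=\mathrm E[H\mid\text{edges between classes}]. \tag{B.3}
$$

Let $I_{<b}$ and $I_{>b}$ be the unions of the earlier and later classes. For $1<b<R$, consider the submatrices
$$
U_b=W[I_{<b},I_b],\qquad V_b=W[I_{<b},I_{>b}],\qquad X_b=W[I_b,I_{>b}].
$$
Then $H^\chi=6\sum_b\langle X_b,U_b^\top V_b\rangle$. Define
$$
Y^\chi=\sum_{1<b<R}Y_b,\qquad Y_b=6\langle X_b,\tilde U_b^\top V_b\rangle .
$$
Call the edge set $I_b\times I_{>b}$ *strip $b$*. We can write
$$
Y_b(c)=\sum_{e\in\text{strip }b}k_e(c)\langle x_e,c\rangle,\qquad k(c)=6n^{-1/2}\tilde U_b(c)^\top V_b(c). \tag{B.4}
$$
We regard $k(c)$ as a vector indexed by strip $b$. It depends only on the earlier strips. Given the edges of $U_b$, it is a linear function of the edges of $V_b$ with Lipschitz constant at most $6K_1/n$, and
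$$
\mathrm E\big[\langle k(c),k(c')\rangle\mid\text{edges of }U_b\big]=\frac{36|I_{>b}|}{n^2}\,\langle c,c'\rangle\,\langle\tilde U_b(c),\tilde U_b(c')\rangle. \tag{B.5}
$$

**Lemma 4.** *Fix $R$ and $C_0$. Everywhere on $\mathbb S$,*
$$
|H^\chi-Y^\chi-\operatorname{Tr}(L^\chi)^3|\le CD,\qquad|H_0-p_n^{-1}\mathrm{Av}_\chi Y^\chi|\le CD .
$$
*If $T\subset\mathbb S$ and $|T|\le e^{C_0d}$, then*
$$
\big\|\max_T|Y^\chi|\big\|_{L^2}\le C(\sqrt d+d/n).
$$
*Moreover, $\|H^*\|_{L^2}\le C(\sqrt d+(d/n)^{3/2})$.*

*Proof.* Fix $b$ and drop it from the notation. Write $U=M_U+L_U$, $V=M_V+L_V$ and $X=M_X+L_X$, using the corresponding submatrices of $M$ and $L$. With $U'=U-\tilde U$,
$$
\begin{aligned}
\langle X,U'^\top V\rangle-\langle L_X,L_U^\top L_V\rangle
={}&\langle M_X,U'^\top M_V\rangle+\langle M_X,U'^\top L_V\rangle\\
&+\langle L_X,U'^\top M_V\rangle+\langle L_X,(M_U-\tilde U)^\top L_V\rangle .
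\end{aligned}
$$
The first term on the right has modulus at most $K_1^2\|U'\|_*\le K_1^2D$. Each other term has one factor of operator norm at most $2K_1$ and two factors of Frobenius norm at most $\sqrt D$. Summing over $b$ proves the first bound.

Let $L^\circ$ be $L$ with its diagonal removed. Then $\mathrm{Av}_\chi\operatorname{Tr}(L^\chi)^3=p_n\operatorname{Tr}(L^\circ)^3$. Since $|L_{ii}|=|M_{ii}|\le K_1$, we have $|\operatorname{Tr}L^3-\operatorname{Tr}(L^\circ)^3|\le3K_1D$. Averaging the first bound and using (B.3) gives the second.

By (B.5), the conditional mean of $\|k(c)\|$ is at most $6K_1$. By (A.2), $\max_T\|k(c)\|$ has $L^2$ norm at most $C(1+\sqrt d/n)$. Given the earlier strips, $Y_b(c)$ is sub-Gaussian with scale $C\|k(c)\|$. The maximal inequality for sub-Gaussian variables now gives the third bound.

For the last bound, take $R=3$ and a $1/28$-net $T$. By (A.3), $H^*\le2\max_T|H|$. Now use $|\operatorname{Tr}L^3|\le D^{3/2}$ and the preceding bounds. ∎

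### B.3. Gaussian replacement

The next lemma combines the Lindeberg and interpolation arguments of Chatterjee (2005a, 2005b).

**Lemma 5.** *Let $T\subset\mathbb S$ be finite. Let $\Pi(c)=\sum_eh_e(c)\langle x_e,c\rangle$, with deterministic coefficients satisfying $|h_e(c)|\le\rho$. Let $\Gamma$ be a centered Gaussian process on $T$ whose covariances differ from those of $\Pi$ by at most $\delta$. For any $\psi:T\to\mathbb R$ and $0<\beta\le1/\rho$,*
$$
\big|\mathrm E\max_T(\psi+\Pi)-\mathrm E\max_T(\psi+\Gamma)\big|\le C\Big(\frac{\log|T|}\beta+\beta\delta+n^2\beta^2\rho^3\Big).
$$

*Proof.* The function $f(z)=\beta^{-1}\log\sum_{c\in T}e^{\beta(\psi(c)+z_c)}$ is within $\beta^{-1}\log|T|$ of $\max_T(\psi+z)$. We replace the $x_e$ by standard Gaussian vectors, one edge at a time.

For the edge being replaced, put $z_c=h_e(c)\langle x_e,c\rangle$. Let $\nu$ be the probability measure on $T$ whose weights are proportional to the exponentials in $f$, with this edge omitted. It is independent of $x_e$. The contribution of the edge to $f$ is $\varphi(1)$, where $\varphi(t)=\beta^{-1}\log\nu(e^{t\beta z})$.

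The expectations of $\varphi'(0)$ and $\varphi''(0)$ involve only the first two moments of $x_e$. For $0\le t\le1$, Jensen's inequality gives
$$
|\varphi'''(t)|\le8\beta^2\frac{\nu(|z|^3e^{t\beta z})}{\nu(e^{t\beta z})}\le8\beta^2\,\nu(|z|^3e^{\beta|z|})\,\nu(e^{\beta|z|}).
$$
Each $z_c$ is sub-Gaussian with scale $C\rho$, and $\beta\rho\le1$. The right side therefore has expectation at most $C\beta^2\rho^3$, both for $x_e$ and for its Gaussian substitute. The total error from the replacements is at most $Cn^2\beta^2\rho^3$.

It remains to compare two Gaussian processes. Since $\sum_{c,c'}|\partial_c\partial_{c'}f|\le2\beta$, Gaussian interpolation bounds the difference of the expectations of $f$ by $\beta\delta$. ∎

For a vector $a=(a_e)$ indexed by the edges, write $x_a=\sum_ea_ex_e$.

**Lemma 6.** *Assume $d=O(n^{3/2})$, and fix $R$, $C_0$ and $\varepsilon>0$. Let $T\subset\mathbb S$ with $|T|\le e^{C_0d}$, let $\|a\|\le C_0$, and let $\psi:T\to\mathbb R$, all deterministic. Put $w=36p_n\binom n3/n^3$, so that $w\to6p$. On an extended probability space there are a copy of $G$ and a random vector $\xi$ independent of $G$ such that, very likely,*
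$$
\Big|\max_{c\in T}\{\psi(c)+Y^\chi(c)+\langle x_a,c\rangle\}-\max_{c\in T}\{\psi(c)+\sqrt w\,G(c)+\langle\xi,c\rangle\}\Big|\le\varepsilon\sqrt d
$$
*and $\big|\|\xi\|-\|a\|\sqrt d\big|\le\varepsilon\sqrt d$. The probability bound is uniform in $\chi$, $T$, $a$ and $\psi$.*

*Proof.* Let $\delta\in(0,1)$ be fixed. In this proof $\eta$ may depend on $\delta$, but $C$ does not.

Call an edge *heavy* if $|a_e|>(\log n)^2/n$. There are at most $C_0^2n^2/(\log n)^4$ heavy edges. For $1<b<R$, let $F_b$ be the set of edges in strip $b$ that are not heavy. Let $F_0$ contain all remaining edges. Put
$$
a^b=a\mathbf 1_{F_b},\qquad w_b=36|I_{<b}||I_b||I_{>b}|/n^3,\qquad\text{so that }\sum_bw_b=w.
$$

*Step 1: the coefficients.* Fix $b$, and let $\bar k(c)$ be $k(c)$ with each entry truncated to $[-n^{-1}\log n,\,n^{-1}\log n]$. Let $\Omega_b$ be the event that, for all $c,c'\in T$,
$$
\big|\langle k(c),k(c')\rangle-w_b\langle c,c'\rangle^2\big|\le\delta,\qquad\|k(c)-\bar k(c)\|\le\delta,\qquad|\langle k(c),a^b\rangle|\le\delta. \tag{B.6}
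$$
This event depends only on the earlier strips. We show that, for fixed $c$ and $c'$, each inequality fails with probability at most $Ce^{-\eta n^2}$. Since $d=o(n^2)$, it follows that $\Omega_b$ is very likely.

Suppose that $\Lambda$ and $\Lambda'$ are linear maps of norm $O(1/n)$, and that $\mathrm E\|\Lambda x\|^2$ and $\mathrm E\|\Lambda'x\|^2$ are bounded. Apply (A.2) to $\|(\Lambda\pm\Lambda')x\|$ and polarize. This shows that $\langle\Lambda x,\Lambda'x\rangle$ is within any fixed distance of its mean, except with probability $Ce^{-\eta n^2}$.

Use this first for $n^{-1/2}U_b(c)$ and $n^{-1/2}U_b(c')$, whose inner product has mean $|I_{<b}||I_b|\langle c,c'\rangle/n^2$. Clipping changes each of them by at most $\sqrt{D/n}$ in Frobenius norm. By Lemma 3, this is smaller than any fixed constant, except with probability $Ce^{-\eta n^2}$. Then use the same fact for $k(c)$ and $k(c')$, conditionally on the edges of $U_b$. Together with (B.5), this gives the first inequality of (B.6).

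Under the same conditioning, each $k_e(c)$ is sub-Gaussian with scale $C/n$. Hence
$$
\mathrm E\|k(c)-\bar k(c)\|^2\le\frac{n^2}{(\log n)^2}\sum_e\mathrm E\,k_e(c)^4\le\frac C{(\log n)^2}.
$$
The quantity $\|k-\bar k\|$ is the distance from $k$ to a cube, so it is convex and $C/n$-Lipschitz in the edges of $V_b$. The quantity $\langle k,a^b\rangle$ is centered, linear and $C/n$-Lipschitz. Thus (A.2) gives the other two inequalities.

*Step 2: replacing the strips.* Take independent copies $G_b$ of $G$ and independent standard Gaussian vectors $g_b$, all independent of $x$. Put
$$
\Pi_b(c)=Y_b(c)+\langle x_{a^b},c\rangle,\qquad\Gamma_b(c)=\sqrt{w_b}\,G_b(c)+\|a^b\|\langle g_b,c\rangle .
$$
For $1\le b\le R-1$, define
$$
\Phi_b=\max_{c\in T}\Big\{\psi(c)+\sum_{e\in F_0}a_e\langle x_e,c\rangle+\sum_{1<j\le b}\Pi_j(c)+\sum_{b<j<R}\Gamma_j(c)\Big\}.
$$
For $b\ge2$, we compare $\Phi_b$ with $\Phi_{b-1}$ on $\Omega_b$. Let
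$$
\bar\Pi_b(c)=\sum_{e\in F_b}(\bar k_e(c)+a_e)\langle x_e,c\rangle .
$$
By (B.6) and the bound on the number of heavy edges, the coefficient vector of $\Pi_b(c)-\bar\Pi_b(c)$ has norm at most $\delta+C_0/\log n\le2\delta$. Condition on the earlier strips and take a union bound over $T$. This shows that, very likely,
$$
\max_T|\Pi_b-\bar\Pi_b|\le C\delta\sqrt d .
$$

Now condition on everything except $(x_e)_{e\in F_b}$, $G_b$ and $g_b$. The terms common to $\Phi_b$ and $\Phi_{b-1}$ become a fixed function $\psi'$. The coefficients of $\bar\Pi_b$ are also fixed, and are bounded by $\rho=2(\log n)^2/n$. By (B.6), the covariance of $\bar\Pi_b$ is within $C\delta$ of
$$
w_b\langle c,c'\rangle^3+\|a^b\|^2\langle c,c'\rangle ,
$$
which is the covariance of $\Gamma_b$.

Apply Lemma 5 with $\beta=\sqrt{d/\delta}$. Since $d=O(n^{3/2})$, we have $\beta\rho\to0$ and $n^2\beta^2\rho^3=o(\sqrt d)$. So the conditional means of $\max_T(\psi'+\bar\Pi_b)$ and $\max_T(\psi'+\Gamma_b)$ differ by at most $C\sqrt{\delta d}$.

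Both maxima are convex $C$-Lipschitz functions of the remaining variables. By (A.2) and Gaussian concentration, each is very likely within $\delta\sqrt d$ of its conditional mean. Hence $|\Phi_b-\Phi_{b-1}|\le C\sqrt{\delta d}$ is very likely.

*Step 3: conclusion.* Sum over $b$ and choose $\delta$ small. The first maximum in the lemma is $\Phi_{R-1}$. The second is $\Phi_1$, with
$$
\sqrt w\,G=\sum_b\sqrt{w_b}\,G_b,\qquad\xi=\sum_{e\in F_0}a_ex_e+\sum_b\|a^b\|g_b .
$$
These are independent, and $\mathrm E\|\xi\|^2=\|a\|^2d$. Apply Gaussian concentration in $(g_b)$, and then (A.2) to $\mathrm E[\|\xi\|\mid x]$. This shows that $\|\xi\|$ has sub-Gaussian fluctuations of order one, which proves the last claim. ∎

### B.4. Proof of Theorem 5

Assume $d=o(n^{3/2})$. By (B.1), it suffices to prove that
$$
\mathrm E\Big|\sup_T(H+\psi)-\mathrm E\sup_T(\sqrt6\,G+\psi)\Big|=o(\sqrt d) \tag{B.7}
$$
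for arbitrary deterministic $T\subset\mathbb S$ and bounded $\psi$.

Move each point of $T$ to a nearest point of an $\varepsilon$-net, and give each image point the supremum of $\psi$ over its preimage. By (A.3) and Lemma 4, both suprema change by $O(\varepsilon\sqrt d)$ in $L^1$. We may therefore assume $|T|\le e^{C_0d}$.

Apply Lemma 6 with $a=0$, for which $\xi=0$. The $L^2$ bound of Lemma 4 and Gaussian concentration then give
$$
\max_T(Y^\chi+\psi)=\mathrm E\max_T(\sqrt w\,G+\psi)+o(\sqrt d)\quad\text{in }L^1,
$$
uniformly in $\chi$ and $\psi$. Also $\mathrm E(D+D^{3/2})=o(\sqrt d)$. The second bound of Lemma 4 now gives, with errors in $L^1$,
$$
\begin{aligned}
\max_T(H+\psi)&\le p_n^{-1}\mathrm{Av}_\chi\max_T(Y^\chi+p_n\psi)+o(\sqrt d)\\
&=\mathrm E\max_T(p_n^{-1}\sqrt w\,G+\psi)+o(\sqrt d).
\end{aligned}
$$
In the other direction, Jensen's inequality, (B.3) and the first bound of Lemma 4 give
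$$
\mathrm E\max_T(H+\psi)\ge\mathrm E\max_T(H^\chi+\psi)=\mathrm E\max_T(\sqrt w\,G+\psi)+o(\sqrt d).
$$
For large $n$, both Gaussian expectations are within $O(\sqrt d/R)$ of $\mathrm E\max_T(\sqrt6\,G+\psi)$, with an absolute constant. Since $|u|=2u_+-u$, letting $R\to\infty$ proves (B.7). ∎

### B.5. Proof of Theorems 1 and 2

We prove (B.2). Passing to subsequences, we may assume that $\lambda_n\to\lambda\in[0,\infty]$. The case $\lambda=0$ is (B.7) with $T=\mathbb S$ and $\psi=0$. Assume from now on that $\lambda>0$, so that $n=o(d)$.

**Preliminaries.** Define
$$
N_r(c)=\max_{Q\in\mathcal Q_r}\langle L(c),Q\rangle .
$$
This is the Euclidean norm of the $r$ largest singular values of $L(c)$. The remaining singular values are at most $\sqrt{D/r}$, so
$$
\operatorname{Tr}|L|^3\le N_r^3+D^{3/2}/\sqrt r. \tag{B.8}
$$
Let $\mathcal N\subset\mathcal Q_r$ be an $\varepsilon$-net. For fixed $r$ and $\varepsilon$, it can be chosen with $e^{o(d)}$ points. Since $|\langle M,Q\rangle|\le K_1\sqrt r$ on $\mathcal Q_r$ and $N_r^2\le D$,
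$$
N_r^3\le\max_{Q\in\mathcal N}\langle W,Q\rangle_+^3+3D\big(K_1\sqrt r+\varepsilon\sqrt D\big). \tag{B.9}
$$
For a symmetric $Q$ with $\|Q\|_F\le1$, put $a^Q_e=\sqrt2\,Q_e$ and $h_Q(c)=\langle x_{a^Q},c\rangle/\sqrt d$. Then $\|a^Q\|\le1$ and
$$
\langle W(c),Q\rangle=\sqrt{2d/n}\;h_Q(c),\qquad(2d/n)^{3/2}=\sqrt{6d}\,\lambda_n. \tag{B.10}
$$
By (A.2), $\max_{\mathbb S}|h_Q|=\|x_{a^Q}\|/\sqrt d$ is very likely within $\varepsilon$ of $\|a^Q\|$.

Finally, let $J$ be the $n\times n$ matrix with all entries $1/n$. The largest eigenvalue of a symmetric matrix $N$ is at least $\langle N,J\rangle$, so
$$
\operatorname{Tr}N^3\ge2\langle N,J\rangle_+^3-\operatorname{Tr}|N|^3. \tag{B.11}
$$
In what follows, $T$ is an $\varepsilon$-net of $\mathbb S$.

**The case $\lambda=\infty$.** Put $\kappa=(2d/n)^{3/2}$. Then $\sqrt{6d}\,\mathcal E(\lambda_n)\sim\kappa$, and Lemma 4 gives $\max_T|H_0|=o_p(\kappa)$.

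Take a union bound over $\mathcal N$ in (B.8)–(B.10), and then let $\varepsilon\to0$ and $r\to\infty$. This gives
$$
\max_{\mathbb S}\operatorname{Tr}|L|^3\le(1+o_p(1))\kappa .
$$
By (A.3), $(1-14\varepsilon)H^*\le\max_TH\le(1+o_p(1))\kappa$.

Since $\|a^J\|\to1$, with probability tending to one some $c\in T$ has $h_J(c)\ge1-2\varepsilon$. Also $|\langle M,J\rangle|\le K_1$. Applying (B.11) to $L(c)$ gives
$$
H(c)\ge\big(2(1-2\varepsilon)^3-1-o_p(1)\big)\kappa .
$$
Letting $\varepsilon\to0$ proves (B.2).

**The case $0<\lambda<\infty$.** Here $\|D\|_{L^2}=o(\sqrt d)$ and $\|D^{3/2}\|_{L^2}=O(\sqrt d)$. Constants that multiply $\varepsilon$ below do not depend on $\varepsilon$.

*Step 1: one test matrix.* Fix $R$ and $s\ge0$. We claim that, uniformly in $\chi$ and in symmetric $Q$ with $\|Q\|_F\le1$, it is very likely that
$$
\Big|\max_T\{Y^\chi+s\langle W,Q\rangle_+^3\}-\sqrt{6pd}\;\mathcal E\big(s\lambda\|a^Q\|^3/\sqrt p\big)\Big|\le C\varepsilon\sqrt d. \tag{B.12}
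$$

We may assume $|h_Q|\le2$. For $|h|\le2$,
$$
h_+^3=\max_{0\le t\le2}(3t^2h-2t^3),
$$
and restricting $t$ to a grid of mesh $\varepsilon$ costs $O(\varepsilon)$. By (B.10), the maximum in (B.12) is therefore within $C\varepsilon\sqrt d$ of
$$
\max_t\Big[\max_{c\in T}\{Y^\chi(c)+\langle x_{a(t)},c\rangle\}-2s\lambda_n\sqrt{6d}\,t^3\Big],\qquad a(t)=3\sqrt6\,s\lambda_nt^2a^Q,
$$
where $t$ runs over the grid.

For each $t$, Lemma 6 replaces the inner maximum by $\max_T\{\sqrt w\,G(c)+\langle\xi,c\rangle\}$. By (A.3), we can then replace $T$ by $\mathbb S$. The law of $G$ is rotation invariant, $G$ is independent of $\xi$, and $\|\xi\|$ is close to $\|a(t)\|\sqrt d$. Gaussian concentration thus shows that the inner maximum is very likely within $C\varepsilon\sqrt d$ of
$$
\mathrm E\max_{c\in\mathbb S}\{\sqrt w\,G(c)+\|a(t)\|\sqrt d\,\langle c,v\rangle\},
$$
where $v$ is any fixed unit vector.

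These Gaussian maxima have bounded variance, so the finite maximum over $t$ can be moved inside the expectation at a cost of $O(1)$. Maximizing over $t$ gives, up to $C\varepsilon\sqrt d$,
$$
\mathrm E\max_{c\in\mathbb S}\{\sqrt w\,G(c)+s\lambda_n\sqrt{6d}\,\|a^Q\|^3\langle c,v\rangle_+^3\}.
$$
Lemma 1 now proves (B.12).

*Step 2: the upper bound.* Fix $r$. Since $|\mathcal N|=e^{o(d)}$, it is very likely that (B.12) holds for all $Q\in\mathcal N$ at once. Use (B.9) and the monotonicity of $\mathcal E$ on this event. On its complement, use the Cauchy–Schwarz inequality with Lemmas 3 and 4. For large $n$ we obtain, uniformly in $\chi$,
$$
\mathrm E\Big(\max_T\{Y^\chi+sN_r^3\}-\sqrt{6pd}\;\mathcal E(s\lambda/\sqrt p)\Big)_+\le C\varepsilon\sqrt d. \tag{B.13}
$$
By Lemma 4 and $p_n\le1$,
$$
\max_T\{H_0+sN_r^3\}\le p_n^{-1}\mathrm{Av}_\chi\max_T\{Y^\chi+sN_r^3\}+CD .
$$

To pass from $T$ to $\mathbb S$, let $\|c-c'\|\le\varepsilon$. Then
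$$
\|L(c)-L(c')\|\le\|W(c-c')\|+2K_1\le\varepsilon\sqrt D+3K_1 .
$$
So $\operatorname{Tr}L^3$ and $N_r^3$ each change by at most $3\sqrt r\,D(\varepsilon\sqrt D+3K_1)$, and $H$ changes by at most $14\varepsilon H^*$. These errors are $O(\varepsilon\sqrt d)$ in $L^1$.

Let $n\to\infty$, then $\varepsilon\to0$, then $R\to\infty$. For every fixed $s\ge0$ and $r$, we get
$$
\mathrm E\Big(\frac{\max_{\mathbb S}\{H_0+sN_r^3\}}{\sqrt{6d}}-\mathcal E(s\lambda)\Big)_+\to0. \tag{B.14}
$$
Taking $s=1$, using (B.8) and letting $r\to\infty$ gives
$$
\mathrm E\big(H^*/\sqrt{6d}-\mathcal E(\lambda)\big)_+\to0. \tag{B.15}
$$

*Step 3: the lower bound.* If $Q\in\mathcal Q_r$, then $Q^\chi\in\mathcal Q_{(R+1)r}$ and $\langle L^\chi,Q\rangle=\langle L,Q^\chi\rangle$. As in (B.8), it follows that
$$
\operatorname{Tr}|L^\chi|^3\le N_{(R+1)r}^3+D^{3/2}/\sqrt r .
$$
Since $\|J^\chi\|_*\le2$, the numbers $\langle L^\chi,J\rangle$ and $\langle W,J^\chi\rangle$ differ by at most $2K_1$. Apply (B.11) to $L^\chi$ and use Lemma 4. Everywhere on $\mathbb S$,
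$$
H^\chi\ge2\{Y^\chi+\langle W,J^\chi\rangle_+^3\}-\{Y^\chi+N_{(R+1)r}^3\}-D^{3/2}/\sqrt r-C(1+D).
$$

Evaluate this at a point of $T$ that maximizes the first brace. That brace is given by (B.12), with $\|a^{J^\chi}\|^2\to1-1/R$. Its $L^2$ norm is $O(\sqrt d)$, so the exceptional event contributes $o(\sqrt d)$ to its expectation. The second brace is bounded above by (B.13), with $(R+1)r$ in place of $r$.

By (B.3) and Jensen's inequality, $\mathrm EH^*\ge\mathrm E\max_TH^\chi$. Letting $n\to\infty$, then $\varepsilon\to0$, then $r\to\infty$ yields
$$
\liminf\frac{\mathrm EH^*}{\sqrt{6d}}\ge\sqrt p\,\Big[2\,\mathcal E\Big(\frac{(1-1/R)^{3/2}\lambda}{\sqrt p}\Big)-\mathcal E\Big(\frac\lambda{\sqrt p}\Big)\Big].
$$
The right side tends to $\mathcal E(\lambda)$ as $R\to\infty$. Together with (B.15), this shows that $H^*/\sqrt{6d}\to\mathcal E(\lambda)$ in $L^1$, which proves (B.2). ∎

### B.6. Proof of Theorem 3

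Here $m>d\asymp n^{3/2}$, so the reduction in Appendix B.1 covers both statistics. By (B.1) and (B.2), $H(\hat c)/\sqrt{6d}\overset p\to\mathcal E(\lambda)$.

Choose $r=r_n\to\infty$ so slowly that (B.14) still holds for every rational $s\ge0$. Put
$$
y=\operatorname{Tr}L(\hat c)^3/\sqrt{6d},\qquad z=N_r(\hat c)^3/\sqrt{6d}.
$$
Evaluating (B.14) at $\hat c$ gives
$$
sz-y\le\mathcal E(s\lambda)-\mathcal E(\lambda)+o_p(1).
$$
With $s=1$, this says that $z\le y+o_p(1)$, and (B.8) gives the reverse inequality. Hence
$$
(s-1)z\le\mathcal E(s\lambda)-\mathcal E(\lambda)+o_p(1).
$$
Let $s$ approach $1$ from each side. By (A.1), both $y$ and $z$ converge in probability to $\lambda q^{3/2}$, where $q=q(\lambda)$.

Let $u_1,\dots,u_r$ be the $r$ eigenvalues of largest modulus of $\sqrt{n/(2d)}\,L(\hat c)$. The sum of the absolute cubes of the other eigenvalues is $O_p(r^{-1/2})$. Therefore
$$
\sum_{i\le r}u_i^2\overset p\to q,\qquad\sum_{i\le r}u_i^3\overset p\to q^{3/2}.
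$$
If $q=0$, all the eigenvalues tend to zero uniformly. If $q>0$, the inequality $\sum_iu_i^3\le(\max_iu_i)\sum_iu_i^2$ forces $\max_iu_i\to\sqrt q$, and all the other eigenvalues then tend to zero uniformly. Since $\|W+B-L\|\le K_1+1$, Weyl's inequality completes the proof. ∎

### B.7. Proofs of Theorem 4 and Corollary 1

*Theorem 4.* Replacing $(v,\Delta)$ by $(-v,-\Delta)$ if necessary, assume $\mu\ge0$. Let $W$ be built from the null part of (2.3), so that
$$
Z(c)=W(c)+B+\langle c,v\rangle\Delta .
$$
By Lemma 3 and $d=o(n^{3/2})$,
$$
\max_{\mathbb S}\|W+B\|\le K_1+1+\sqrt D=o_p(d^{1/6}).
$$
The mixed terms in $\operatorname{Tr}Z(c)^3$ are at most
$$
3\|W+B\|^2\|\Delta\|_*+3\|W+B\|\,\|\Delta\|_*^2=o_p(\sqrt d).
$$
Together with (B.1), this gives, uniformly in $c$,
$$
\sqrt{15}\,\theta(c)=H(c)+\mu\sqrt{6d}\,\langle c,v\rangle^3+o_p(\sqrt d).
$$
The main term is odd in $c$. By (B.7) and Lemma 1, for each $s\ge0$,
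$$
\max_{c\in\mathbb S}\{H(c)/\sqrt{6d}+s\mu\langle c,v\rangle^3\}\overset p\to\mathcal E(s\mu).
$$
The case $s=1$ gives the limit of $\Theta/t_{n,d}$. By (A.1), this limit exceeds one exactly when $\mu>\lambda_c$. Evaluating the expression in braces at $\hat c$ gives
$$
(s-1)\mu\langle\hat c,v\rangle^3\le\mathcal E(s\mu)-\mathcal E(\mu)+o_p(1).
$$
For $\mu>\lambda_c$, let $s$ approach $1$ from each side. Then (A.1) gives $\langle\hat c,v\rangle^3\overset p\to q(\mu)^{3/2}$. ∎

*Corollary 1.* Take $d=m-1$. The equal splits correspond to the set $T$ of points of $\{\pm m^{-1/2}\}^m$ with coordinate sum zero. The form $G$ on $\mathcal V$ has the same law as the restriction to $\mathcal V$ of the form on $\mathbb R^m$. By Theorem 5, it suffices to show that the expected maxima of $G$ over $T$ and over the whole cube differ by $o(\sqrt m)$.

The law of $G$ is invariant under sign changes of the coordinates. Its almost surely unique maximizer on the cube is therefore uniformly distributed, and the distance from that maximizer to $T$ has $L^2$ norm $O(m^{-1/4})$. By (A.3) and the Cauchy–Schwarz inequality, the two expected maxima differ by $O(m^{1/4})$. ∎
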